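\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{graphicx,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\mathtt{KernelLR}}

\begin{document}

\title{A Linear-Time $(\frac13-\eps)$-Approximation for Deadline-Constrained Task Offloading with Forwarding in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Deadline-constrained task Offloading and resource Allocation Problem (DOAP) in mobile edge computing with backhaul forwarding. Its input is a list $\cL$ of individually feasible service instances. Each instance serves one task, using bandwidth at one edge server and computing units at a possibly different one. Gao, Gao, Yuhas, and Easwaran recently gave a linear-time $\frac1{10}$-approximation for this problem. For every fixed $\eps>0$, we give a deterministic $(\frac13-\eps)$-approximation that also takes $\mathcal{O}(|\cL|)$ time, counting arithmetic operations at unit cost. The hidden constant is $2^{\poly(1/\eps)}$. A randomized implementation meets the same guarantee on every run and takes $\poly(1/\eps)\cdot|\cL|$ expected time. A single task may occupy any fraction of a server. The guarantee holds against the natural linear programming relaxation, against which no constant above $\frac13$ is possible.
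\end{abstract}

\section{Introduction}\label{sec:introduction}
Mobile Edge Computing (MEC) lets a device with little computing power run demanding tasks on nearby Edge Servers (ESs). When the ESs are joined by a wired backhaul, a task can be uploaded to one ES and executed on another. A scheduler must then choose both ESs, the bandwidth at the first, and the computing units at the second, so that the task meets its deadline and no ES is overloaded. This is the forwarding-enabled Deadline-constrained task Offloading and resource Allocation Problem (DOAP), denoted as $\mathbf{P}$. Since the scheduler runs repeatedly, its running time matters along with the quality of its schedule.

Gao, Gao, Yuhas, and Easwaran~\cite{source} formulated $\mathbf{P}$ over a list $\cL$ of service instances. Their algorithm, $\mathtt{FastSA}$, obtains $\frac1{10}$ of the optimum in $\mathcal{O}(|\cL|)$ time. It loses a factor of $5$ in a local-ratio argument, and a factor of $2$ by splitting $\cL$ into two groups. A ratio of $\frac17$ follows from earlier work of Ahmadian and Friggstad~\cite{af} on demand matching. Their algorithm, however, computes optimal extreme points of a sequence of Linear Programs (LPs), which is not known to be possible in linear time.

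In this paper, we obtain the ratio $\frac13-\eps$ in linear time. Our algorithm, $\alg$, rests on two observations. First, an instance of fractional value $1$ costs only a factor of $3$ in a local-ratio step. This remains true if each capacity constraint is weakened to a disjunction: either the capacity is respected, or the instances using the resource have total fractional value at most $2$. Second, raise this threshold slightly above $2$. Then, unless many instances are ready for a local-ratio step, the variables outnumber the binding constraints by a constant fraction. With this surplus, a constant number of sparse matrix-vector products yields a useful direction of movement, and no extreme point is needed.

Our results assume that $\cL$ is given, that each instance fits on its own, and that arithmetic has unit cost, as in~\cite{source}. They are as follows.
\begin{itemize}
\item For every $\eps\in(0,\frac13)$, $\alg$ returns a feasible schedule worth at least $\frac13-\eps$ times the optimum of the natural LP relaxation of $\mathbf{P}$ (Theorem~\ref{thm:ratio}). The constant $\frac13$ is the best possible against this relaxation.
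\item $\alg$ can be implemented deterministically in $2^{\poly(1/\eps)}|\cL|$ time. With random bits, it takes $\poly(1/\eps)|\cL|$ expected time, and the guarantee still holds on every run (Theorem~\ref{thm:time}).
\item A simpler deterministic variant achieves $\frac15-\eps$ in $\mathcal{O}(\eps^{-5}|\cL|)$ time (Theorem~\ref{thm:simple}).
\end{itemize}
These are worst-case results. The constants in the running times are large, and we make no claim about practical speed.

\section{Related Works}\label{sec:related}

\begin{table}
\caption{Guarantees for $\mathbf{P}$}\label{tab:related}
\centering
\resizebox{\columnwidth}{!}{
\begin{tabular}{lcc}
\toprule
Algorithm & Ratio & Running time\\
\midrule
Ahmadian and Friggstad~\cite{af} & $1/7$ & polynomial\\
Gao and Easwaran~\cite{energy} & $(1-\alpha)/2$ & LP-based\\
$\mathtt{FastSA}$~\cite{source} & $1/10$ & $\mathcal{O}(|\cL|)$\\
\midrule
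$\alg$, deterministic & $1/3-\eps$ & $2^{\poly(1/\eps)}|\cL|$\\
$\alg$, randomized & $1/3-\eps$ & $\poly(1/\eps)|\cL|$ expected\\
Simple variant, deterministic & $1/5-\eps$ & $\mathcal{O}(\eps^{-5}|\cL|)$\\
\bottomrule
\end{tabular}}
\end{table}

Table~\ref{tab:related} compares guarantees for $\mathbf{P}$. The earlier results fall into two groups.

The first group comes from MEC. Without forwarding, a local-ratio algorithm achieves $\frac16$~\cite{idassign}. With forwarding, the ratio $\frac{1-\alpha}{2}$ is known when no task takes more than an $\alpha$ fraction of a capacity~\cite{energy}. Our bound is the larger one when $\alpha>\frac13+2\eps$. $\mathtt{FastSA}$~\cite{source} needs no restriction on $\alpha$ and is the closest earlier algorithm. The same paper also develops a fault recovery framework, which we do not study.

The second group comes from packing problems. View the instances as edges of a bipartite multigraph between bandwidth and computational resources, and the tasks as a partition matroid. Then $\mathbf{P}$ is a case of matroidal demand matching. For bipartite graphs, Ahmadian and Friggstad~\cite{af} proved the ratio $\frac17$, improving the ratio $\frac1{15}$ of Korupolu \emph{et al.}~\cite{coupled} for coupled placement. We know of no better published guarantee for unrestricted $\mathbf{P}$. Better ratios are known for ordinary demand matching, which has no task constraints and equal demands at both ends of an edge. There, Parekh~\cite{parekh} obtained $\frac13$, and Goemans and Pan~\cite{gp} obtained $\frac12-\eps$ in bipartite graphs through a stronger LP. If every instance fills both of its resources, $\mathbf{P}$ becomes weighted three-dimensional matching, for which $\frac23-\eps$ is known~\cite{wyy}. These last three results do not cover general $\mathbf{P}$.

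We build on several known techniques. Local-ratio steps guided by a fractional solution are due to Bar-Yehuda \emph{et al.}~\cite{split}. Chan and Lau~\cite{chanlau} combined them with counting at extreme points, and related counting appears in~\cite{af}. Moving in the kernel of the binding constraints goes back to Beck and Fiala~\cite{bf}. Random steps with progress measured by the squared norm are used in~\cite{lm,bansal}, and near-linear-time partial coloring is developed in~\cite{jrt}. General packing LP solvers such as~\cite{ky} carry a logarithmic factor, so we give a solver for our special LP. It uses multiplicative prices in the manner of Garg and K\"onemann~\cite{gk}, and it discards choices made at low prices, an idea used for matchings by Paz and Schwartzman~\cite{ps}. A linear-time multiplicative auction for bipartite matching was given in~\cite{zh}.

\section{System Model and Problem Formulation}\label{sec:model}
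We adopt the model of~\cite{source}. There is a set $\mathcal{N}$ of tasks and a set $\mathcal{M}$ of ESs. ES $m_k$ has $B_k$ bandwidth units and $C_k$ computing units.

\begin{definition}[Service Instance~\cite{source}]
A service instance $\ell$ specifies a task $n_i$, an ES $m_j$ that receives it with $b_\ell\in\{1,\dots,B_j\}$ bandwidth units, and an ES $m_k$ that executes it with $c_\ell\in\{1,\dots,C_k\}$ computing units. It also fixes an offloading mode and an inference model under which the task meets its deadline. Its utility is $u(\ell)$.
\end{definition}

Deadlines only determine which instances belong to $\cL$, so the timing model plays no further role. We discard instances with $u(\ell)\le0$ and write $u(\cS)=\sum_{\ell\in\cS}u(\ell)$.

We call each of the $2|\mathcal{M}|$ resources a \emph{pool}. A \emph{row} is a task or a pool. Each instance $\ell$ uses three rows, and we write $r\in\ell$ for these. Its \emph{size} $s_{r\ell}\in(0,1]$ is $1$ at its task, $b_\ell/B_j$ at its bandwidth pool, and $c_\ell/C_k$ at its computing pool. At all other rows, $s_{r\ell}=0$. The problem is
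\begin{subequations}
\begin{align}
(\mathbf{P})\quad \max\ &\textstyle\sum_{\ell\in\cL}u(\ell)\,x_\ell\\
\text{subject to: }&\textstyle\sum_{\ell\in\cL}s_{r\ell}\,x_\ell\le1\quad\text{for every row }r,\\
&x_\ell\in\{0,1\}\quad\text{for every }\ell\in\cL.\label{eq:int}
\end{align}
\end{subequations}
Let $\LP$ be the optimal value when \eqref{eq:int} is relaxed to $x_\ell\ge0$. It is an upper bound on the optimum of $\mathbf{P}$.

\textbf{Computational Model.} Arithmetic operations, comparisons, and array accesses take unit time. Rows used by no instance are ignored, so there are at most $3|\cL|$ rows.

\textbf{Limit of the Relaxation.} The following two-dimensional knapsack example is standard. Take one ES with $B_1=C_1=t$, and three tasks of utility $1$ that need $(t,1)$, $(1,t)$, and $(1,1)$ units. No two of them fit together, whereas giving each the value $\frac{t}{t+2}$ is fractionally feasible. As $t$ grows, the ratio of the optimum to $\LP$ tends to $\frac13$. Thus, no algorithm can guarantee a constant larger than $\frac13$ against $\LP$.

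\section{Kernel Local-Ratio Algorithm}\label{sec:algorithm}
This section presents the Kernel Local-Ratio Algorithm ($\alg$). It first computes a nearly optimal fractional solution (Subsection~\ref{sub:frac}). It then alternates between removing instances with little contention (Subsection~\ref{sub:lr}) and moving the solution until more can be removed (Subsection~\ref{sub:step}). We prove the ratio in Subsection~\ref{sub:ratio} and the running time in Subsection~\ref{sub:time}.

Fix $\eps\in(0,\frac13)$ and let $\lambda=1/\lceil2/\eps\rceil\le\frac16$. We use the constants
\begin{equation}\label{eq:const}
\begin{gathered}
\eta=\lambda/26,\quad T=\eta^{-3},\quad \tau=\eta^3/2,\quad \kappa=\lambda/30,\\
D=3/\kappa,\quad \delta=\lambda\tau\kappa^2/2,\quad \theta=\lambda^2\delta,\quad h=\theta\delta,\\
\gamma=\frac{\kappa\delta h^2}{10D},\quad d=\lceil2D\gamma^{-10}\rceil,\quad \sigma=\frac{\kappa\delta\gamma^2}{4}.
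\end{gathered}
\end{equation}
All of them and their reciprocals are at most $\poly(1/\eps)$. The numbers $1/\eta$, $T$, and $D$ are integers.

\subsection{Fractional Assignment}\label{sub:frac}
Algorithm~\ref{alg:frac} keeps a price $y_r$ for each row. As long as an instance is worth more than its total price, the algorithm records a copy of it and raises the prices of its rows. Copies recorded at very low prices are discarded, and the rest are averaged.

\begin{algorithm}[t]
\caption{Fractional Assignment}\label{alg:frac}
$y_r\leftarrow0$ for every row $r$\;
\For{each of $T$ passes}{
  \For{$\ell\in\cL$}{
    \While{$\sum_{r\in\ell}s_{r\ell}y_r<u(\ell)$}{
      $y_r\leftarrow(1+\eta s_{r\ell})y_r+\eta^2u(\ell)$ for all $r\in\ell$\;
      Record a copy of $\ell$ with these three new prices\;
    }
  }
  Divide all prices by $1+\eta$\;
}
For each row $r$, let $W_r$ be the total utility of the copies using $r$, and let $\varphi_r=\eta^2W_r/T$\;
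Call a copy \emph{low at $r$} if its recorded price for $r$ is at most $2\varphi_r$. Discard every copy that is low at one of its rows\;
$x_\ell\leftarrow(\text{remaining copies of }\ell)/((1+10\eta)T)$\;
\end{algorithm}

\begin{theorem}\label{thm:frac}
Algorithm~\ref{alg:frac} takes $\mathcal{O}(\lambda^{-5}|\cL|)$ time. Its output $x$ is feasible for the relaxation, every positive entry of $x$ is at least $\tau$, and $\sum_\ell u(\ell)x_\ell\ge(1-\lambda)\LP$.
\end{theorem}
\begin{proof}
Each copy of $\ell$ raises the price of its task by at least $\eta^2u(\ell)$. Hence a pass records at most $\eta^{-2}$ copies of $\ell$, which gives the running time. Positive entries are at least $\eta^3/(1+10\eta)\ge\tau$.

\textbf{Value.} Let $W$ be the total utility of all recorded copies. Prices do not fall during a scan of $\cL$. After each scan, $y$ is therefore feasible for the dual LP, and $\sum_ry_r\ge\LP$. Each division thus lowers $\sum_ry_r$ by at least $\eta\LP/(1+\eta)$. A copy of $\ell$ raises this sum by at most $\eta(1+3\eta)u(\ell)$. The sum starts at zero and stays nonnegative, so
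\[
W\ge\frac{T\cdot\LP}{(1+\eta)(1+3\eta)}.
\]
Fix a row $r$ and follow $\min\{y_r,2\varphi_r\}$. It starts at zero, and no copy lowers it. A copy of $\ell$ that is low at $r$ raises it by at least $\eta^2u(\ell)$. A division lowers it by at most $2\eta\varphi_r$. The copies that are low at $r$ therefore have total utility at most
\[
2\varphi_r(1+\eta T)/\eta^2\le4T\varphi_r/\eta=4\eta W_r.
\]
Since $\sum_rW_r=3W$, the discarded utility is at most $12\eta W$. The value of $x$ is then at least
\[
\frac{(1-12\eta)\LP}{(1+\eta)(1+3\eta)(1+10\eta)}\ge(1-26\eta)\LP=(1-\lambda)\LP.
\]

\textbf{Feasibility.} Fix a row $r$ with $W_r>0$, and let $\Lambda$ be the total size at $r$ of the remaining copies. Follow $Z=\max\{y_r,\varphi_r\}$, which starts at $\varphi_r$. A copy of $\ell$ that uses $r$ and is not low at $r$ multiplies $Z$ by at least $1+\eta s_{r\ell}\ge(1+\eta)^{s_{r\ell}}$. Indeed, this follows from the update if $y_r\ge\varphi_r$ beforehand, and otherwise $Z$ more than doubles. No other copy lowers $Z$, and each division shrinks it by a factor of at most $1+\eta$.

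A copy of $\ell$ raises $y_r$ by at most $(\eta+\eta^2)u(\ell)\le u(\ell)$, so $Z\le W_r$ throughout. It follows that $(1+\eta)^{\Lambda-T}\le W_r/\varphi_r=\eta^{-5}$. Using $\ln(1+\eta)\ge\eta/2$ and $\ln(1/\eta)\le1/\eta$, we obtain $\Lambda\le T+10\eta^{-2}=(1+10\eta)T$.
\end{proof}

\subsection{Local-Ratio Removal}\label{sub:lr}
$\alg$ (Algorithm~\ref{alg:main}) maintains a set $\cF\subseteq\cL$, with a value $x_\ell$ and a \emph{residual utility} $w(\ell)\le u(\ell)$ for each $\ell\in\cF$. Let $\cF_r$ be the set of instances in $\cF$ that use row $r$. The \emph{mass} and the \emph{volume} of $r$ are
\[
\textstyle X_r=\sum_{\ell\in\cF_r}x_\ell,\qquad V_r=\sum_{\ell\in\cF_r}s_{r\ell}x_\ell.
\]
A pool $v$ is \emph{dominated} if the sizes $s_{v\ell}$, $\ell\in\cF_v$, sum to at most $\lambda$ after one largest size is left out. An empty pool is dominated.

\begin{definition}[Valid State]\label{def:valid}
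The state $(\cF,x)$ is valid if (i) $x_\ell\ge\delta$ for all $\ell\in\cF$, (ii) every task has mass at most $1$, and (iii) every pool $v$ is dominated, or has $X_v\le2+2\lambda$, or has $V_v\le1$.
\end{definition}

The output of Algorithm~\ref{alg:frac}, restricted to its support, is valid. Deleting instances preserves validity, and it keeps dominated pools dominated. By (ii), all values in a valid state are at most $1$.

The \emph{contention} of $\ell\in\cF$ at a pool $v\in\ell$ is
\begin{equation}\label{eq:q}
q_v(\ell)=\min\Big\{X_v-x_\ell,\ \frac{V_v-s_{v\ell}x_\ell}{1-s_{v\ell}}\Big\},
\end{equation}
where the second term is $+\infty$ if $s_{v\ell}=1$. We call $\ell$ \emph{removable} if $q_v(\ell)\le1+3\lambda$ at both of its pools. Deleting other instances does not increase its contention.

When $\ell$ is removed, each other instance $\ell'\in\cF$ is charged in proportion to a coefficient $\pi(\ell,\ell')$, computed at that moment. This coefficient is a sum over the rows shared by $\ell$ and $\ell'$:
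\begin{itemize}
\item a shared task contributes $1$;
\item a shared pool $v$ contributes $1$ if the first term attains the minimum in Eq.~\eqref{eq:q}, and $s_{v\ell'}/(1-s_{v\ell})$ otherwise.
\end{itemize}
We write $w^+(\ell)=\max\{w(\ell),0\}$ and measure the remaining fractional utility by
\[
\textstyle\Psi=\sum_{\ell\in\cF}w^+(\ell)\,x_\ell.
\]
One iteration of the outer loop of Algorithm~\ref{alg:main} is a \emph{round}. Kernel steps and the potential $\Phi$ are defined in Subsection~\ref{sub:step}. A kernel step changes $x$ and deletes instances, but it does not change $w$.

\begin{algorithm}[t]
\caption{Kernel Local-Ratio ($\alg$)}\label{alg:main}
\SetKwProg{Fn}{}{:}{}
Compute $x$ by Algorithm~\ref{alg:frac}. Let $\cF$ be its support, $w\leftarrow u$, and start an empty stack\;
\While{$\cF\ne\emptyset$}{
  $n\leftarrow|\cF|$\;
  Let $\cH$ hold the $\lfloor\kappa n\rfloor$ instances of $\cF$ with the largest $u$, and $u^*\leftarrow\max_{\ell\in\cF\setminus\cH}u(\ell)$\;
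  \While{more than $(1-\kappa)n$ instances of $\cF$ are not removable}{
    Apply a kernel step that raises $\Phi$ by at least $\sigma n$\;
  }
  Let $\cR$ be the set of removable instances. Call $\mathtt{Remove}(\ell)$ for each $\ell\in\cR$\;
}
$\cS\leftarrow\emptyset$. Pop the stack until it is empty, adding each instance to $\cS$ if $\cS$ stays feasible\;
\Return $\cS$\;
\BlankLine
\Fn{$\mathtt{Remove}(\ell)$}{
  $g_\ell\leftarrow w^+(\ell)$. If $g_\ell>0$, push $\ell$ on the stack\;
  $w(\ell')\leftarrow w(\ell')-g_\ell\,\pi(\ell,\ell')$ for all $\ell'\in\cF\setminus\{\ell\}$\;
  Delete $\ell$ from $\cF$\;
}
\end{algorithm}

\begin{theorem}\label{thm:lr}
In a valid state, calling $\mathtt{Remove}$ on an instance $\ell$ with pools $v,v'$ lowers $\Psi$ by at most $(1+q_v(\ell)+q_{v'}(\ell))\,g_\ell$. The set $\cS$ built from the stack satisfies $u(\cS)\ge\sum_\ell g_\ell$, where the sum is over all removed instances.
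\end{theorem}
\begin{proof}
The decrease in $\Psi$ is at most $g_\ell\big(x_\ell+\sum_{\ell'\ne\ell}\pi(\ell,\ell')x_{\ell'}\big)$. By the definition of $\pi$, the bracket equals the mass of the task of $\ell$ plus $q_v(\ell)+q_{v'}(\ell)$. This proves the first claim.

Write $\ell\prec\ell'$ if $\ell$ is pushed before $\ell'$. Every pushed $\ell'$ satisfies $u(\ell')=g_{\ell'}+\sum_{\ell\prec\ell'}g_\ell\,\pi(\ell,\ell')$. Summing over $\cS$ gives
\[
u(\cS)=\sum_{\ell\text{ pushed}}g_\ell\Big(\mathbf{1}[\ell\in\cS]+\sum_{\ell'\in\cS:\,\ell\prec\ell'}\pi(\ell,\ell')\Big).
\]
We show that each bracket is at least $1$. This is clear if $\ell\in\cS$. Otherwise, the instances $\ell'\in\cS$ with $\ell\prec\ell'$ prevent $\ell$ from being added. Either one of them has the same task, and it contributes at least $1$, or their sizes at some pool $v\in\ell$ sum to more than $1-s_{v\ell}$. In the latter case at least one of them uses $v$, and the contributions at $v$ sum to at least $1$ under either rule.
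\end{proof}

\subsection{Kernel Step}\label{sub:step}
A small move of $x$ can destroy validity only at certain rows. We call these rows \emph{protected}, and give each a \emph{protected sum}:
\begin{itemize}
\item A task $r$ is protected if $X_r\ge1-\theta$. Its protected sum is $X_r$.
\item A pool $v$ is protected if it is not dominated and $X_v\ge2+\lambda$. Its protected sum is $X_v$ if $X_v\le2+2\lambda$, and $V_v$ otherwise.
\end{itemize}
The next proposition shows that, unless many instances are removable, the protected rows leave much freedom.

\begin{proposition}\label{prop:count}
In a valid state with $p$ protected rows and removable set $\cR$, we have $|\cF|-p\ge\lambda|\cF|/6-|\cR|$.
\end{proposition}
\begin{proof}
We first show the following. If $x_\ell\ge1-\theta$ and $q_v(\ell)>1+3\lambda$, then $X_v>2+2\lambda$, the pool $v$ is dominated, and $s_{v\ell}>\lambda$.

The first term in Eq.~\eqref{eq:q} gives $X_v>2+3\lambda-\theta\ge2+2\lambda$. Put $s=s_{v\ell}$ and $R=V_v-sx_\ell$. Suppose that $v$ is not dominated. Then $V_v\le1$ by validity. The other instances at $v$ have total size above $\lambda$ and values at least $\delta$, so $R>\lambda\delta$ and $\theta<\lambda R$. Hence
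\[
1-s\ge1-sx_\ell-\theta\ge R-\theta>(1-\lambda)R.
\]
This gives $q_v(\ell)\le1/(1-\lambda)\le1+2\lambda$, a contradiction. Thus $v$ is dominated. Its sizes sum to at most $1+\lambda$, so $R\le1+\lambda-s$. If $s\le\lambda$, then $q_v(\ell)\le1+\lambda/(1-\lambda)\le1+2\lambda$, again a contradiction.

Now let $I$ be the number of protected tasks with exactly one instance in $\cF$. Let $J$ be $|\cF|$ minus the number of protected tasks, and let $p'$ be the number of protected pools. Every nonempty task $r$ not counted by $I$ contributes at least $\max\{1,|\cF_r|/2\}$ to $J$. Therefore,
\[
\textstyle\sum_{\ell\in\cF}x_\ell\le I+J\quad\text{and}\quad|\cF|\le2(I+J).
\]
At least $I-|\cR|$ instances have value at least $1-\theta$ and are not removable. By the first part, each has size above $\lambda$ at a dominated pool of mass above $2+\lambda$. These pools are distinct, because a dominated pool has at most one instance of size above $\lambda$. None of them is protected. Since the masses of all pools sum to $2\sum_\ell x_\ell$,
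\[
p'+I-|\cR|\le\frac{2(I+J)}{2+\lambda}\le\Big(1-\frac\lambda3\Big)(I+J).
\]
Thus $|\cF|-p=J-p'\ge\frac\lambda3(I+J)-|\cR|\ge\frac\lambda6|\cF|-|\cR|$.
\end{proof}

Fix a round, with $n$, $\cH$, and $u^*$ as in Algorithm~\ref{alg:main}. Kernel steps leave $\cH$ untouched and act on the current set $\cG=\cF\setminus\cH$. Holding the most valuable instances fixed is what allows us to use the same precision in every round. The potential is
\begin{equation}\label{eq:phi}
\Phi=\sum_{\ell\in\cG}f_\ell(x_\ell),\qquad f_\ell(z)=\frac{w^+(\ell)}{u^*}\,z+\delta(z^2-2).
\end{equation}
Since $0\le w^+(\ell)\le u^*$ on $\cG$, every valid state of the round has $-2\delta n\le\Phi\le n$.

For each protected row $r$, split $\cF_r\cap\cG$ into $\lceil|\cF_r\cap\cG|/D\rceil$ nonempty \emph{blocks} of at most $D$ instances. Let $A$ be the matrix with one column for each instance of $\cG$ and one row for each block. The row of a block holds the coefficients of its instances in the protected sum, divided by the largest of them, and is zero elsewhere. The row sums of $A$ lie in $[1,D]$, and its column sums are at most $3$. Hence its spectral norm satisfies $\|A\|^2\le3D$. Define
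\[
Q=\Big(\mathrm{Id}-\frac{A^{\top}A}{3D}\Big)^{d}.
\]
This matrix approximates the projection onto the kernel of $A$.

\begin{definition}[Kernel Step]\label{def:step}
Given signs $\chi\in\{-1,1\}^{\cG}$, let $\Delta=\gamma Q\chi$ and $\tilde x_\ell=x_\ell+\Delta_\ell-\gamma^4$ for $\ell\in\cG$. An instance is \emph{wild} if $|\Delta_\ell|>h$. A block $b$ is \emph{bad} if it contains a wild instance or $(A\Delta)_b>\gamma^4$. An instance is \emph{unsafe} if it is wild or lies in a bad block. The step deletes each $\ell\in\cG$ that is unsafe or has $\tilde x_\ell<\delta$, and sets $x_\ell\leftarrow\tilde x_\ell$ on the rest of $\cG$.
\end{definition}

\begin{theorem}\label{thm:step}
Every kernel step takes a valid state to a valid state. If more than $(1-\kappa)n$ instances are not removable, and the signs are independent and uniform, then the step raises $\Phi$ by at least $2\sigma n$ in expectation.
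\end{theorem}
\begin{proof}
\textbf{Validity.} Condition (i) of Definition~\ref{def:valid} holds by construction. A bad block loses all of its instances. For any other block $b$, the row sum is at least $1$, so
\[
(A\tilde x)_b\le(Ax)_b+(A\Delta)_b-\gamma^4\le(Ax)_b.
\]
Each of its instances has $\tilde x_\ell\ge\delta-h-\gamma^4>0$, so deletions can only lower the left side. Thus no protected sum increases, and every protected row still satisfies (ii) or (iii).

Each surviving value grows by at most $h\le\theta x_\ell$. An unprotected task therefore ends with mass at most $(1-\theta)(1+\theta)\le1$. An unprotected pool either stays dominated or ends with mass at most $(2+\lambda)(1+\theta)\le2+2\lambda$.

\textbf{Moments.} As $|\cF|\le n$, the hypothesis gives $|\cF|>(1-\kappa)n$ and $|\cR|<\kappa n$. The matrix $A$ has at least $|\cF|-\kappa n$ columns and at most $p+3n/D=p+\kappa n$ rows. By Proposition~\ref{prop:count} and $\lambda=30\kappa$,
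\[
\dim\ker A\ge5\kappa(1-\kappa)n-3\kappa n\ge\kappa n.
\]
The matrix $Q$ is symmetric, has eigenvalues in $[0,1]$, and is the identity on $\ker A$. So its rows have norm at most $1$, and $\operatorname{tr}Q^2\ge\kappa n$. Moreover,
\[
\|AQ\|^2\le\max_{0\le t\le3D}t\Big(1-\frac{t}{3D}\Big)^{2d}\le\frac{3D}{2d}\le\gamma^{10}.
\]
A linear form in independent uniform signs has fourth moment at most three times its squared variance. Hence, for all instances $\ell\in\cG$ and blocks $b$,
\begin{equation}\label{eq:mom}
\begin{gathered}
\mathbb{E}\Delta_\ell=0,\qquad \textstyle\sum_{\ell\in\cG}\mathbb{E}\Delta_\ell^2\ge\gamma^2\kappa n,\\
\mathbb{E}\Delta_\ell^4\le3\gamma^4,\qquad \mathbb{E}(A\Delta)_b^2\le\gamma^{12}.
\end{gathered}
\end{equation}
The rest of the proof uses no property of the distribution of the signs other than Eq.~\eqref{eq:mom}.

\textbf{Gain.} By Markov's inequality, an instance is wild with probability at most $3\gamma^4/h^4$, and $\Pr[(A\Delta)_b>\gamma^4]\le\gamma^4$. Each instance lies in at most three blocks of size at most $D$, so
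\[
\Pr[\ell\text{ is unsafe}]\le3\gamma^4+9D\gamma^4/h^4\le12D\gamma^4/h^4.
\]
Let $Y_\ell$ be the contribution of $\ell$ to the new potential. It equals $f_\ell(\tilde x_\ell)$ if $\ell$ survives, and $0$ otherwise. If $\ell$ is deleted without being unsafe, then $0<\tilde x_\ell<\delta$, and so $f_\ell(\tilde x_\ell)\le0$. In every case $|\tilde x_\ell|\le1+|\Delta_\ell|$, which gives
\[
f_\ell(\tilde x_\ell)\le1+|\Delta_\ell|+2\delta\Delta_\ell^2\le3+2\Delta_\ell^4.
\]
Together, these facts show that
\[
Y_\ell\ge f_\ell(\tilde x_\ell)-3\cdot\mathbf{1}[\ell\text{ is unsafe}]-2\Delta_\ell^4.
\]
The function $f_\ell$ is quadratic, with derivative at most $2$ on $[0,1]$. Therefore,
\begin{align*}
\mathbb{E}f_\ell(\tilde x_\ell)&=f_\ell(x_\ell-\gamma^4)+\delta\,\mathbb{E}\Delta_\ell^2\\
&\ge f_\ell(x_\ell)-2\gamma^4+\delta\,\mathbb{E}\Delta_\ell^2.
\end{align*}
Summing over $\cG$, the expected gain is at least
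\[
\kappa\delta\gamma^2n-\Big(8+\frac{36D}{h^4}\Big)\gamma^4n\ge\Big(\kappa\delta-\frac{44D\gamma^2}{h^4}\Big)\gamma^2n.
\]
By Eq.~\eqref{eq:const}, $44D\gamma^2/h^4\le\kappa\delta/2$. The expected gain is thus at least $\kappa\delta\gamma^2n/2=2\sigma n$.
\end{proof}

\subsection{Approximation Guarantee}\label{sub:ratio}
Theorems~\ref{thm:frac}--\ref{thm:step} together give our main guarantee.

\begin{theorem}\label{thm:ratio}
For every $\eps\in(0,\frac13)$, $\alg$ terminates and returns a feasible solution $\cS$ of $\mathbf{P}$ with $u(\cS)\ge(\frac13-\eps)\LP$. This holds whichever steps of gain at least $\sigma n$ are chosen.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:step}, the state is always valid, and the step required by the inner loop always exists. Since $\Phi\in[-2\delta n,n]$, a round has at most $2/\sigma$ steps. Let $n_t$ and $u_t^*$ be the values of $n$ and $u^*$ in round $t$, with $n_t=0$ after the last round. The exit condition of the inner loop gives $n_{t+1}\le(1-\kappa)n_t$, so the algorithm terminates. The set $\cS$ is feasible by construction.

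Let $\cF^0$ and $\Psi^0$ be the initial values of $\cF$ and $\Psi$. By Theorem~\ref{thm:frac}, $\Psi^0\ge(1-\lambda)\LP$ and $u(\cF^0)\le\Psi^0/\tau$. At the end $\Psi=0$. We bound the two ways in which it decreases.

\textbf{Kernel steps.} During the steps of round $t$, $\Phi$ does not decrease. Its part $\sum_{\ell\in\cG}\delta(x_\ell^2-2)$ stays in $[-2\delta n_t,0]$, and $\cH$ is untouched. By Eq.~\eqref{eq:phi}, these steps together lower $\Psi$ by at most $2\delta n_tu_t^*$.

For $0<z\le n_1$, let $U(z)$ be the $\lceil z\rceil$-th largest utility in $\cF^0$. The number $u_t^*$ is the $(\lfloor\kappa n_t\rfloor+1)$-th largest utility in a subset of $\cF^0$. Hence $u_t^*\le U(z)$ for $0<z\le\kappa n_t$. The intervals $(\kappa n_{t+1},\kappa n_t]$ are disjoint and have length at least $\kappa^2n_t$, so
\[
\kappa^2\sum_tn_tu_t^*\le\int_0^{n_1}U(z)\,dz=u(\cF^0)\le\frac{\Psi^0}{\tau}.
\]
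Over all rounds, kernel steps thus lower $\Psi$ by at most $2\delta\Psi^0/(\kappa^2\tau)=\lambda\Psi^0$.

\textbf{Removals.} Each $\ell\in\cR$ is still removable when its turn comes. By Theorem~\ref{thm:lr}, its removal lowers $\Psi$ by at most $(3+6\lambda)g_\ell$. Therefore $(3+6\lambda)\sum_\ell g_\ell\ge(1-\lambda)\Psi^0$, and
\[
u(\cS)\ge\sum_\ell g_\ell\ge\frac{(1-\lambda)^2}{3+6\lambda}\LP\ge\frac{1-4\lambda}{3}\LP.
\]
Since $\lambda\le\eps/2$, the theorem follows.
\end{proof}

\subsection{Linear-Time Implementation for KernelLR}\label{sub:time}
It remains to update residual utilities quickly and to find good signs. For the signs we use a standard fact~\cite{abi}: for every $K$, one can construct in $\poly(K)$ time a list of $\poly(K)$ vectors in $\{-1,1\}^K$ such that any set of at most four coordinates of a uniformly chosen vector is independent and uniform.

\begin{theorem}\label{thm:time}
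$\alg$ has a deterministic implementation that takes $2^{\poly(1/\eps)}|\cL|$ time. It also has a randomized implementation that takes $\poly(1/\eps)|\cL|$ expected time. Both always meet the guarantee of Theorem~\ref{thm:ratio}.
\end{theorem}
\begin{proof}
As in the implementation of $\mathtt{FastSA}$~\cite{source}, we store utility reductions at the rows. Each task $r$ has one accumulator $P_r$, and each pool $v$ has two, $P_v$ and $P'_v$. For $\ell\in\cF$ with task $r$,
\[
\textstyle w(\ell)=u(\ell)-P_r-\sum_{\text{pools }v\in\ell}(P_v+s_{v\ell}P'_v).
\]
$\mathtt{Remove}(\ell)$ adds $g_\ell$ to $P_r$. At each of its two pools, it adds either $g_\ell$ to $P_v$ or $g_\ell/(1-s_{v\ell})$ to $P'_v$. It also updates three masses and volumes. A removal thus takes constant time, and so does processing a popped instance.

In a round, $\cH$ and $u^*$ are found by linear-time selection~\cite{select}. A constant number of scans of $\cF$ gives the masses, the volumes, the dominated pools, the removable instances, and $A$. The matrix $A$ has at most $3n$ nonzero entries. We never form $Q$, but compute $Q\chi$ by $d$ multiplications with $A$ and $A^{\top}$. Trying one sign vector and evaluating its gain therefore takes $\mathcal{O}(dn)$ time.

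\textbf{Randomized signs.} We try independent uniform sign vectors until the gain is at least $\sigma n$. The gain never exceeds $2n$, and its mean is at least $2\sigma n$. Each trial thus succeeds with probability at least $\sigma/2$, and a step takes $\mathcal{O}(dn/\sigma)$ expected time.

\textbf{Deterministic signs.} Join two instances of $\cG$ if they share a block. This graph has maximum degree below $3D$, and $Q_{\ell\ell'}=0$ when $\ell$ and $\ell'$ are more than $d$ apart. Hence the signs occurring in any single form $\Delta_\ell$ or $(A\Delta)_b$ belong to instances at pairwise distance at most $2d+1$.

Every ball of radius $2d+1$ has at most $K=(3D)^{2d+1}$ instances. In $\poly(K)\,n$ time, we can greedily color $\cG$ with $K$ colors so that distinct instances within distance $2d+1$ get distinct colors. Choose a uniform vector from the list of~\cite{abi}, and give each instance the sign of its color. Within each single form, the signs are then four-wise independent and uniform, so Eq.~\eqref{eq:mom} holds. By the proof of Theorem~\ref{thm:step}, some vector in the list has gain at least $2\sigma n$. Trying all of them takes $\poly(K)\,n=2^{\poly(1/\eps)}n$ time.

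Finally, each round has at most $2/\sigma$ steps, and $\sum_tn_t\le|\cL|/\kappa$. Adding the time of Algorithm~\ref{alg:frac} gives both bounds.
\end{proof}

\subsection{A Variant without Kernel Steps}\label{sub:simple}
Omitting the kernel steps gives a deterministic algorithm whose running time is polynomial in $1/\eps$. Start from the output of Algorithm~\ref{alg:frac} and never change its values. In each round, collect the instances whose two contentions sum to at most $4+\lambda$, and call $\mathtt{Remove}$ on them. When $\cF$ is empty, build $\cS$ from the stack as before.

\begin{theorem}\label{thm:simple}
This variant takes $\mathcal{O}(\eps^{-5}|\cL|)$ time and returns a feasible solution $\cS$ with $u(\cS)\ge(\frac15-\eps)\LP$.
\end{theorem}
\begin{proof}
Every pool has $V_v\le1$ throughout. By Eq.~\eqref{eq:q}, $(1-s_{v\ell})q_v(\ell)\le1$ and $q_v(\ell)\le X_v$. Hence $q_v(\ell)\le1+s_{v\ell}X_v$, and
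\[
\sum_{\text{pools }v}\ \sum_{\ell\in\cF_v}x_\ell\,q_v(\ell)\le\sum_{\text{pools }v}X_v(1+V_v)\le4\sum_{\ell\in\cF}x_\ell.
\]
By Markov's inequality, the collected instances carry at least a $\lambda/5$ fraction of $\sum_\ell x_\ell$. All values lie in $[\tau,1]$, so a round removes at least $\lambda\tau|\cF|/5$ instances. A round takes $\mathcal{O}(|\cF|)$ time, and so all rounds take $\mathcal{O}(\lambda^{-4}|\cL|)$ time. Theorems~\ref{thm:frac} and~\ref{thm:lr} now give the total running time and $u(\cS)\ge\frac{1-\lambda}{5+\lambda}\LP\ge(\frac15-\eps)\LP$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For every fixed $\eps>0$, the forwarding-enabled DOAP has a deterministic $(\frac13-\eps)$-approximation that uses a number of arithmetic operations linear in the number of service instances. This improves the ratio $\frac1{10}$ of $\mathtt{FastSA}$ at the same asymptotic running time. Up to $\eps$, it is the best guarantee possible against the natural LP relaxation, although stronger relaxations may allow larger ratios. We leave open whether a ratio above $\frac13$ is attainable in linear time, and whether $\frac13-\eps$ is attainable deterministically in $\poly(1/\eps)|\cL|$ time.

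\begin{thebibliography}{99}
\bibitem{source} C. Gao, Y. Gao, M. Yuhas, and A. Easwaran, ``Fault-tolerant offloading framework for real-time applications in mobile edge computing,'' arXiv:2610.26142, 2026.
\bibitem{af} S. Ahmadian and Z. Friggstad, ``Further approximations for demand matching: Matroid constraints and minor-closed graphs,'' in \emph{Proc. ICALP}, 2017, arXiv:1705.10396.
\bibitem{energy} C. Gao and A. Easwaran, ``Energy-efficient joint offloading and resource allocation for deadline-constrained tasks in multi-access edge computing,'' 2025. The guarantee is quoted from~\cite{source}.
\bibitem{idassign} C. Gao and A. Easwaran, ``Local ratio based real-time job offloading and resource allocation in mobile edge computing,'' arXiv:2503.16794, 2025.
\bibitem{coupled} M. Korupolu, A. Meyerson, R. Rajaraman, and B. Tagiku, ``Coupled and $k$-sided placements: Generalizing generalized assignment,'' in \emph{Proc. IPCO}, 2014.
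\bibitem{parekh} O. Parekh, ``Iterative packing for demand and hypergraph matching,'' in \emph{Proc. IPCO}, 2011.
\bibitem{gp} M. X. Goemans and Y. Pan, ``A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution,'' arXiv:2609.17932, 2026.
\bibitem{wyy} C. Wang, D. Yu, and W. Yu, ``A $(3/2+\eps)$-approximation for weighted 3-set packing,'' arXiv:2611.28541, 2026.
\bibitem{split} R. Bar-Yehuda, M. M. Halld\'orsson, J. Naor, H. Shachnai, and I. Shapira, ``Scheduling split intervals,'' \emph{SIAM J. Comput.}, vol.~36, 2006.
\bibitem{chanlau} Y. H. Chan and L. C. Lau, ``On linear and semidefinite programming relaxations for hypergraph matching,'' \emph{Math. Program.}, vol.~135, 2012.
\bibitem{bf} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, 1981.
\bibitem{lm} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, 2015.
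\bibitem{bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{Proc. STOC}, 2019, arXiv:1811.01597.
\bibitem{jrt} A. Jambulapati, V. Reis, and K. Tian, ``Linear-sized sparsifiers via near-linear time discrepancy theory,'' arXiv:2305.08434, 2023.
\bibitem{ky} C. Koufogiannakis and N. E. Young, ``A nearly linear-time PTAS for explicit fractional packing and covering linear programs,'' \emph{Algorithmica}, vol.~70, 2014.
\bibitem{gk} N. Garg and J. K\"onemann, ``Faster and simpler algorithms for multicommodity flow and other fractional packing problems,'' \emph{SIAM J. Comput.}, vol.~37, 2007.
\bibitem{ps} A. Paz and G. Schwartzman, ``A $(2+\eps)$-approximation for maximum weight matching in the semi-streaming model,'' in \emph{Proc. SODA}, 2017.
\bibitem{zh} D. W. Zheng and M. Henzinger, ``Multiplicative auction algorithm for approximate maximum weight bipartite matching,'' in \emph{Proc. IPCO}, 2023.
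\bibitem{abi} N. Alon, L. Babai, and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol.~7, 1986.
\bibitem{select} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, ``Time bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, 1973.
\end{thebibliography}

\end{document}
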